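# Noise-Induced Memory in Networks That Forget Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much memory noise can give to a network that has none. Take a synchronous network of $N$ Boolean gates and coins whose state distribution after $r$ steps does not depend on the initial state. Flip every component independently with probability $\varepsilon$ at each step. We show that the best such networks decide a fixed regular, non-definite language on all words up to length $r\exp(\Theta(r\varepsilon N))$, provided that $\varepsilon$ is small, $2\le r\le\varepsilon^{-1/2}$, and $r\varepsilon N$ is large. The optimal networks are designed for the given $\varepsilon$ and have bounded degree. A finite gate set containing the constants permits memory exponential in $\varepsilon N$, for some fixed $r$ and degree and arbitrarily small $\varepsilon$, unless its gates are all monotone, all antitone, or all affine. We also construct one infinite bounded-degree network that forgets in two steps, yet recognizes every language at every small positive noise level, given a suitable initial distribution and a finite read-out.

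## 1 Introduction

Noise is usually studied as a cause of forgetting. A language is *definite* if, for some $n$, the membership of each word of length at least $n$ is determined by its last $n$ letters. Rabin [15] showed that automata with positive transition probabilities and an isolated cut-point recognize only definite languages. Maass and Sontag [6] proved the same for neural networks with Gaussian-like noise. Siegelmann, Roitershtein and Ben-Hur [16] traced both results to weak ergodicity. They also gave a stability theorem: a weakly ergodic system keeps its language under perturbations that are small in operator norm.

The framework of [16] includes parallel aggregates of arbitrarily many components. Noise of rate $\varepsilon$ on each of $N$ components can have operator norm of order one once $\varepsilon N\ge1$, and the stability theorem then says nothing. One might expect that adding noise to a system which already forgets perfectly is harmless anyway. We ask whether this is so and, if not, how much memory the noise can create.

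Several known results support that expectation. Small perturbations of nilpotent cellular automata are ergodic [7]. Exponential ergodicity of attractive particle systems is stable [2], as are local observables of rapidly mixing lattice systems [3]. In the other direction, Marsan, Sablik and Törmä [8] constructed a cellular automaton that is ergodic under all sufficiently weak noise and non-ergodic at one larger noise level. Montañà-López et al. [11] showed that rapid mixing of local quantum dynamics can be unstable; see also [17]. In one of their examples, an arbitrarily weak Hamiltonian term raises a polylogarithmic mixing time to $N^{\Omega(1)}$.

We start from a stronger hypothesis than rapid mixing: the distribution of the *whole* state is *exactly* independent of the initial state after $r$ steps. We also do not design the perturbation, which is the same independent bit flip on every component. Our results are as follows.

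- For small $\varepsilon$, $2\le r\le\varepsilon^{-1/2}$ and large $r\varepsilon N$, the longest memory that noise can create is $r\exp(\Theta(r\varepsilon N))$. Bounded-degree networks built for the given $\varepsilon$ attain it (Theorems 1 and 2).
- For a finite gate set containing the constants, the effect occurs with fixed $r$, fixed degree and arbitrarily weak noise exactly when the set offers excitation, inhibition and nonlinearity (Theorem 4).
- One infinite bounded-degree network forgets in two steps at $\varepsilon=0$. At each small $\varepsilon>0$ it recognizes any language, when that language is supplied through the initial distribution (Theorem 5).

Unlike the automaton of [8], our networks are not homogeneous and do not lie on a lattice.

The construction stores a value as a long word over a simple group. Computation by group words goes back to Maurer and Rhodes [9] and Barrington [1], and the masking of such words to Kilian [5]. Miles and Viola [10] concatenate, compress and mask words in this way to protect circuits from leakage. The error correction follows von Neumann [12] and Pippenger [13]. Our addition is to feed the network's own faults into this encoding. In a single step, gates of bounded fan-in then carry out the instruction "erase the stored value unless faults have been detected among many components".

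## 2 Boolean Networks as Markov Computational Systems

We use a special case of the synchronous parallel model of [16]. Fix a finite alphabet $\Sigma$.

**Definition 2.1** A *network* is a finite or countable set of binary components, updated simultaneously. A *coin* takes a fresh independent value at each step, with a fixed bias in $(0,1)$. A *gate* applies a Boolean function, which may depend on the current input letter, to the previous states of some components. The network has *degree at most $d$*, where $d\ge1$, if each gate reads at most $d$ components and each component is read by at most $d$ gates.

Let $P_u$ be the Markov operator for the letter $u$. Let $P_u^\varepsilon$ be $P_u$ followed by an independent flip of each component with probability $\varepsilon\le1/2$. The input itself is not corrupted. We write $P_w$ and $P^\varepsilon_w$ for the products along a word $w$. Dobrushin's coefficient

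$$\delta(P)=\tfrac12\sup_{\mu,\nu}\|P\mu-P\nu\|_1,$$

where $\mu,\nu$ range over probability measures, is submultiplicative.

**Definition 2.2** A network *decides $L$ up to length $T$ at noise $\varepsilon$* if there are an initial distribution $\mu_0$ and a Boolean function of finitely many components with the following property. For every $w$ with $|w|\le T$, the function equals the indicator of $w\in L$ with probability at least $2/3$ under $P^\varepsilon_w\mu_0$. These components form the *read-out*.

For $T=\infty$ this is recognition with a gap in the sense of [16]. A finite network at positive noise is weakly ergodic, so it can decide a non-definite language only up to a finite length. That length is our measure of memory.

## 3 Forgetful Networks

**Definition 3.1** A network is *$r$-forgetful* if $\delta(P_w)=0$ for every word $w$ of length $r$.

This is a property of the network without the added noise, and it implies weak ergodicity. A $1$-forgetful network also has $\delta(P_u^\varepsilon)=0$, so $r=2$ is the first case in which noise could help.

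Let $L$ be non-definite and accepted by a deterministic automaton with $q$ states. For every $n$ there are words $x,y,w$ with $|w|=n$, $xw\in L$ and $yw\notin L$. We may replace $x$ and $y$ by words of length less than $q$ that reach the same states. Hence, if a network decides $L$ up to an integer length $T\ge q$, then

$$\delta(P_w^\varepsilon)\ge\tfrac13\quad\text{for some } w \text{ with } |w|=T-q. \tag{1}$$

**Theorem 1** *Let $L$ be as above. Suppose that an $r$-forgetful network with $N$ components decides $L$ up to an integer length $T$ at noise $\varepsilon>0$. Then*

$$T\le q+3r\,e^{2r\varepsilon N}.$$

*If the degree is at most $d$ and $T\ge q+r$, the read-out has at least $1/(6rd^r\varepsilon)$ components.*

*Proof.* No flip occurs during $r$ steps with probability $\theta=(1-\varepsilon)^{rN}\ge e^{-2r\varepsilon N}$. For $|w|=r$ we can therefore write $P_w^\varepsilon=\theta P_w+(1-\theta)R$ with $R$ a Markov operator, which gives $\delta(P_w^\varepsilon)\le1-\theta$. If $T\ge q$, then (1) and submultiplicativity give $\lfloor(T-q)/r\rfloor\le\theta^{-1}\ln3$. The first bound follows.

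A read-out of size $s$ depends on at most $srd^r$ flip variables from the last $r$ steps. Its law is thus within $srd^r\varepsilon$, in total variation distance, of a law determined by the last $r$ letters. Comparing $xw\in L$ and $yw\notin L$ with $|w|=r$ gives $1/3\le2srd^r\varepsilon$. ∎

The first bound treats a single flip anywhere as if it preserved all information for $r$ steps. We show next that this crude estimate is nevertheless sharp.

## 4 The Memory Theorem for Forgetful Networks

**Theorem 2** *For every regular language $L$ there are constants $d,c,\varepsilon_0>0$ with the following property. Suppose that*

$$0<\varepsilon\le\varepsilon_0,\qquad 2\le r\le\varepsilon^{-1/2},\qquad r\varepsilon N\ge1/c.$$

*Then some $r$-forgetful network with $N$ components and degree at most $d$ decides $L$ up to length $r\,e^{cr\varepsilon N}$ at noise $\varepsilon$. Its read-out has at most $1/(cr\varepsilon)$ components.*

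For non-definite $L$, Theorem 1 shows that the exponent is optimal up to a constant factor. For fixed $r$ and $d$, so is the size of the read-out.

We derive Theorem 2 from a general simulation result. Let $G$ be an alternating group $A_k$ with $k\ge5$. Write $\mathrm{id}$ for its identity, and fix an element $g$ of order two.

**Definition 4.1** A *scheme* of arity $D$ consists of a finite or countable set of *cells*, a list of $D$ parent cells for each cell, and a rule $f_u:G^D\to G$ for each letter $u$. Each cell occurs at most $D$ times in all the lists together.

**Definition 4.2** Random values $Y_t(v)\in G$ *follow the scheme with $r$-sparse faults* if there are events "$v$ is faulty at time $t$" such that:

1. If $v$ is not faulty at time $t\ge1$, then $Y_t(v)$ is $f_{u_t}$ applied to the values of its parents at time $t-1$. Here $u_t$ is the $t$-th input letter.
2. The fault events do not depend on the input, are stationary in time, and are independent for distinct cells.
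3. A given cell is faulty at some time in a given interval of $r$ steps with probability at most $1/100$.

**Theorem 3** *Given $\Sigma$, $G$ and $D$, there are constants $d,C,\varepsilon_0>0$ with the following property. For every scheme of arity $D$, every $0<\varepsilon\le\varepsilon_0$ and every $2\le r\le\varepsilon^{-1/2}$, there is a network of degree at most $d$ with at most $C/(r\varepsilon)$ components per cell. These components determine a value for the cell, and:*

*(i) There is a distribution $\pi$ such that $P_w\mu=\pi$ for all $\mu$ and all $w$ of length $r$.*

*(ii) For any prescribed initial values, there is an initial distribution under which the values, at noise $\varepsilon$, follow the scheme with $r$-sparse faults.*

We use the theorem of Maurer and Rhodes [9]: if $G$ is a finite nonabelian simple group, every function $G^n\to G$ can be written as

$$c_0\,\zeta_1\,c_1\,\zeta_2\cdots\zeta_K\,c_K, \tag{2}$$

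where the $c_i\in G$ are constants and each $\zeta_i$ is one of the variables. Since $\zeta^{|G|}=\mathrm{id}$, no inverses are needed and we may take $K\ge1$.

*Proof of Theorem 3.* Put $m=\lceil1/((r-1)\varepsilon)\rceil$. The assumptions on $r$ give

$$m\ge r,\qquad (r-1)m\varepsilon\ge1,\qquad rm\varepsilon\le4. \tag{3}$$

Each cell has a register, masks, and sensors.

*The register* is a word of $m$ letters from $G$. The value of the cell is their ordered product. A letter is coded by $b=\lceil\log_2|G|\rceil$ bits. Each bit is held by a triple of gates and is read by majority. Unused codes are read as $\mathrm{id}$.

*The masks* $\xi_1,\dots,\xi_{m-1}\in G$ are read from coins. Number the elements of $G$, and give each mask its own coins $2,\dots,|G|$, where coin $j$ shows $1$ with probability $1/j$. The mask is element $j$ for the largest $j$ whose coin shows $1$, or element $1$ if there is none. Without noise the masks are independent and uniform. Put $\xi_0=\xi_m=\mathrm{id}$.

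*The sensors* form thirty disjoint rows. A row has levels $a=0,\dots,r-2$, with $\lceil m/2^a\rceil$ gates on level $a$. The gates on level $0$ compute the constant $0$. Gate $i$ on level $a\ge1$ computes the XOR of gates $2i-1$ and $2i$ on level $a-1$, a missing gate counting as $0$.

A row has at most $2m+r\le3m$ gates. Divide them into $m$ groups of at most three, and read a group containing $j$ ones as the letter $g^j$. Each row is then a word of length $m$. Its product is $g$ if the row contains an odd number of ones, and $\mathrm{id}$ otherwise.

*The update.* Define $F_u:G^{D+30}\to G$ by

$$F_u(y,z)=\begin{cases}\mathrm{id}&\text{if } z_1=\dots=z_{30}=\mathrm{id},\\ f_u(y)&\text{otherwise.}\end{cases}$$

Write $F_u$ in the form (2). Substitute the parents' register words for the variables $y$, and the cell's thirty row words for the variables $z$. Absorb each constant into an adjacent letter. This gives a word of $Km$ letters. Cut it into $m$ consecutive blocks of $K$ letters, with products $\beta_1,\dots,\beta_m$. The new register is

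$$\big(\xi_0^{-1}\beta_1\xi_1,\ \ \xi_1^{-1}\beta_2\xi_2,\ \dots,\ \xi_{m-1}^{-1}\beta_m\xi_m\big). \tag{4}$$

Each register gate computes its bit of (4) directly from the previous state.

For any values of the masks, the product of (4) is $F_u(y,z)$, where $y$ and $z$ are the products of the substituted words. For fixed $\beta_1,\dots,\beta_m$, the map from $(\xi_1,\dots,\xi_{m-1})$ to (4) is a bijection onto the words with that product.

*Size and degree.* A cell has at most $(3b+|G|+90)m$ components, which is at most $C/(r\varepsilon)$ by (3). The length $K$ is bounded in terms of $G$ and $D$. For each input letter, a register gate reads $K$ letters and two masks. Each source letter occurs in at most $DK$ blocks, and each block or mask is read by at most $6b$ gates. The degree is therefore bounded in terms of $\Sigma$, $G$ and $D$.

*Proof of (i).* Without noise, level $a$ of every row is zero from time $a+1$ on. At time $r-1$ all rows are therefore zero, and the masks are uniform and independent of the registers. By (4), the registers at time $r$ are independent and uniform on the words with product $\mathrm{id}$. The sensors are still zero, and the coins are fresh. This law depends on neither $\mu$ nor $w$.

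*Proof of (ii).* Let flip variables be given at all integer times. At time $0$, give the sensors the values produced by the flips at times $t\le0$. Set the registers to exact codes of words with the prescribed products, and set the coins arbitrarily.

Call a cell *faulty at time $t$* if either two gates in one of its register triples flip at time $t$, or all its thirty rows are even at time $t-1$. Flipped coins do no harm, because the masks cancel in (4) whatever their values. Conditions 1 and 2 of Definition 4.2 follow. It remains to check condition 3.

By (3), a double flip in some triple of the cell during $r$ steps has probability at most $3bmr\varepsilon^2\le12b\varepsilon$. This is at most $1/200$ if we take $\varepsilon_0=1/(2400b)$.

Now consider one row. The parity of level $a$ at time $t$ is the parity of level $a-1$ at time $t-1$ (zero if $a=0$), plus the parity of the flips on level $a$ at time $t$. So the parity of the whole row is the XOR of distinct flip variables. They include the $(r-1)m\ge1/\varepsilon$ variables on level $0$ from the last $r-1$ steps. The row is therefore even with probability at most

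$$\tfrac12\big(1+(1-2\varepsilon)^{1/\varepsilon}\big)\le\tfrac12(1+e^{-2})<0.6.$$

The row changes parity between times $t-1$ and $t$ only if one of its gates flips at time $t$, or its last level is odd at time $t-1$. Each of these events requires a flip among at most $3m$ variables. A change thus has probability at most $6m\varepsilon$.

Suppose that all thirty rows are even at some time in an interval of $r$ steps. Then either they are all even at its start, or at some step one row changes parity while the other twenty-nine are even. The rows are independent, so this has probability at most

$$0.6^{30}+r\cdot30\cdot6m\varepsilon\cdot0.6^{29}\le721\cdot0.6^{29}<\tfrac1{200}.$$

Adding the two bounds gives condition 3. ∎

We next choose a scheme that tolerates faults. For every square $n$ there is an $8$-regular multigraph on $n$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ [4, Theorem 8.2]. Its twelfth power has degree $D=8^{12}$. The normalized adjacency operator $A$ of this power satisfies $\|Ah\|_2\le\frac14\|h\|_2$ for every $h$ of mean zero.

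Given a finite automaton, identify its states with elements of a sufficiently large $G$. In the *majority scheme*, the cells are the vertices of this $D$-regular graph, and the parents of a cell are its neighbors. If more than half of the parents hold the same automaton state, $f_u$ returns the successor of that state under $u$. Otherwise it returns $\mathrm{id}$.

**Lemma 4.1** *Suppose that all cells start in the automaton's initial state and follow the majority scheme with $r$-sparse faults, where $r\ge1$. Then some cell, depending only on the law of the faults, holds the correct state with probability at least $4/5$ after each word of length at most $T=r\lfloor e^{n/200}/10\rfloor$.*

*Proof.* Put $B_0=\emptyset$. Let $B_t$ consist of the cells that are faulty at time $t$ or have at least half of their parents in $B_{t-1}$. By induction, every cell outside $B_t$ is correct at time $t$, for every input.

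If $|B|\le n/10$, then

$$\sum_v\big(A1_B(v)-|B|/n\big)^2\le|B|/16\le n/160.$$

A cell with at least half of its parents in $B$ contributes at least $4/25$ to this sum. There are thus at most $0.04n$ such cells.

By Hoeffding's inequality, the probability that more than $0.06n$ cells have a fault in a given interval of $r$ steps is at most $e^{-n/200}$. With probability at least $9/10$, this happens in none of the $T/r$ consecutive intervals. In that case $|B_t|\le n/10$ for all $t\le T$. Hence $\mathbb E|B_T|\le n/5$, and some cell $v$ has $\Pr(v\in B_T)\le1/5$.

For $t\le T$, restart the recursion from $\emptyset$ at time $T-t$. The set obtained at time $T$ is contained in $B_T$, and by stationarity it has the law of $B_t$. So $\Pr(v\in B_t)\le1/5$ as well. ∎

*Proof of Theorem 2.* Apply Theorem 3 to the majority scheme of an automaton for $L$. Take $n$ to be the largest square not exceeding $r\varepsilon N/C$, so that $n\ge r\varepsilon N/(4C)$. Add constant gates to reach $N$ components. The read-out decodes the register of the cell given by Lemma 4.1 and tests whether its value is an accepting state. The stated bounds hold for sufficiently small $c$. ∎

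## 5 Conditions on the Gates

We now determine which gates permit this behavior. Let $\mathcal F$ be a finite set of Boolean functions containing both constants. In an *$\mathcal F$-network*, every gate applies a member of $\mathcal F$ for each input letter.

**Definition 5.1** The set $\mathcal F$ is *tame* if its members are all monotone (order-preserving), all antitone (order-reversing), or all affine over $\mathbb F_2$.

**Theorem 4** *Let $L$ be non-definite and accepted by a deterministic automaton with $q$ states.*

*(a) Let $\mathcal F$ be tame and $\varepsilon\le1/(2rd^{2r})$. If an $r$-forgetful $\mathcal F$-network with $N$ components and degree at most $d$ decides $L$ up to an integer length $T$ at noise $\varepsilon$, then $T\le q+r\log_2(6N)$.*

*(b) If $\mathcal F$ is not tame, there are constants $r,d,c,\varepsilon_0>0$ with the following property. Whenever $0<\varepsilon\le\varepsilon_0$ and $\varepsilon N\ge1/c$, some $r$-forgetful $\mathcal F$-network with $N$ components and degree at most $d$ decides $L$ up to length $e^{c\varepsilon N}$ at noise $\varepsilon$.*

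*Proof of (a).* In an affine network, the noisy state is the noiseless state plus an independent linear function of the flips. Hence $\delta(P_w^\varepsilon)=0$ for $|w|\ge r$, and (1) gives the claim.

In the other two cases, fix a word of length $r$ and the coin values. The final state is a monotone or antitone function of the initial state. It therefore lies between the states reached from all zeros and from all ones. These two states are ordered and have the same law, so they agree almost surely. Thus the final state does not depend on the initial state, even when the coins are fixed.

We can now use a coupling argument, as for nilpotent automata in [7]. Run two noisy copies with the same coins and flips. Let $p_t$ be the largest probability that they differ at a given component at time $t$. A difference requires a flip among at most $rd^r$ variables from the last $r$ steps. It also requires a difference at one of at most $d^r$ components at time $t-r$. These two events are independent, so

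$$p_t\le rd^{2r}\varepsilon\,p_{t-r}\le p_{t-r}/2.$$

Therefore $\delta(P_w^\varepsilon)\le N2^{-\lfloor|w|/r\rfloor}$, and (1) completes the proof.

*Proof of (b).* We substitute constants into members of $\mathcal F$, as in Post's completeness criterion [14]. A non-monotone function yields negation, and a non-antitone function yields the identity. A non-affine function yields $xy$ plus an affine function of $x$ and $y$. To see this, choose a nonlinear monomial of least degree, set the variables outside it to $0$, and set all but two of its variables to $1$.

It follows that every Boolean function has a layered $\mathcal F$-circuit of any sufficiently large depth, with constant gates as side inputs. A product of $H$ elements of a fixed finite monoid has such a circuit of depth $O(\log H)$.

*The network.* Let $\Gamma$ be the transition monoid of the automaton. Take the network of Theorem 3 with $r=2$, for the majority scheme on $n$ cells over the alphabet $\Gamma$. Its sensors are constant gates. Keep them and the coins, and replace each register gate by a private *module* with two parts:

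- A shift register that stores the last $H$ input letters.
- A layered circuit of depth $H$. It multiplies the stored letters in $\Gamma$, and then evaluates the original gate with that product as its input letter.

The output of the circuit takes the place of the original gate. The required depth is $O(\log H)+O(1)$, so a constant $H$ suffices, independently of $n$ and $\varepsilon$. The modules have bounded size, so the degree is bounded and each cell has $O(1/\varepsilon)$ components.

Call the joint state of the coins, sensors and module outputs a *snapshot*. Without noise and for $t\ge2H$, the snapshot at time $t$ arises from the one at time $t-H$ by one step of the original network. The input to that step is the product of $u_{t-2H+1},\dots,u_{t-H}$.

*Forgetting.* Fix the initial state and the input. Without noise, each snapshot at a time $t\ge2H$ has law $\pi$, by the argument for Theorem 3(i). The only coins it depends on are those drawn at times congruent to $t$ modulo $H$. The snapshots at times $2H+1,\dots,3H$ are therefore independent. Together with the input, they determine the entire state at time $3H$. So the network is $3H$-forgetful.

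*Memory.* To define $\mu_0$, run the noisy network from time $-2H$ to time $0$. During this run, feed the shift registers a blank letter that acts as the identity of $\Gamma$. Hold the module outputs at a code for the automaton's initial state.

Call a module *hit at time $t$* if one of its gates flips during the $2H$ steps ending at $t$. This has probability $O(\varepsilon)$, independently for distinct modules. A module that is not hit gives the intended output.

Call a cell faulty at time $t$ if two modules of one of its triples are hit, or if all its rows are even at time $t-H$. This has probability at most $O(m\varepsilon^2)+0.6^{30}$, which is below $1/100$ for small $\varepsilon$. Along each residue class modulo $H$, the values therefore follow the majority scheme with $1$-sparse faults. The faults have the same law in every class.

By Lemma 4.1, one cell holds, at each time $t\le\lfloor e^{n/200}/10\rfloor$, the automaton's state after $\max(t-H,0)$ letters with probability at least $4/5$. The remaining letters can be read from one shift register, with error probability $O(\varepsilon)$. For small $\varepsilon$ the combined read-out is correct with probability at least $2/3$. Choose $n$ of order $\varepsilon N$ and add constant gates as before. ∎

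## 6 Examples of Noise-Induced Memory

### 1. Threshold Neurons

The set $\{0,1,\mathrm{AND},\mathrm{NOT}\}$ consists of threshold functions and is not tame. Theorem 4(b) therefore applies to McCulloch–Pitts neurons with at most two inputs each, together with neurons that fire at random. Such a network can forget exactly in a constant number of steps and still acquire memory $e^{c\varepsilon N}$ from noise.

If all weights are nonnegative, or all are nonpositive, Theorem 4(a) applies instead. For fixed $r$ and degree, sufficiently weak noise then gives memory at most $O(\log N)$.

### 2. An Infinite Parallel Model

In an infinite network, arbitrarily weak noise can change the class of recognizable languages.

**Theorem 5** *For each finite $\Sigma$ there are $\varepsilon_0>0$ and one countable $2$-forgetful network of bounded degree with the following property. For every $0<\varepsilon\le\varepsilon_0$ and every $L\subseteq\Sigma^*$, the network decides $L$ on words of all lengths at noise $\varepsilon$. The initial distribution depends on $L$ and $\varepsilon$. The read-out depends only on $\varepsilon$ and has $O(1/\varepsilon)$ components.*

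*Proof.* Take $G=A_5$. The cells are the pairs $(z,a)\in\Sigma^*\times\{1,2,3\}^*$. The parents of $(z,a)$ are the cells $(uz,ai)$ with $u\in\Sigma$ and $i\in\{1,2,3\}$, so each cell is listed at most once. The rule $f_u$ returns the majority of the three parents indexed by $u$, or $\mathrm{id}$ if there is no majority.

With $r=2$, the network of Theorem 3 depends on $\varepsilon$ only through $m=\lceil1/\varepsilon\rceil$. Take the disjoint union of these networks over all the values of $m$ that arise. It has bounded degree and is $2$-forgetful.

Given $\varepsilon$ and $L$, use the part with $m=\lceil1/\varepsilon\rceil$. Start cell $(z,a)$ with value $g$ if $z\in L$, and with $\mathrm{id}$ otherwise. In the absence of faults, its value after input $w$ is $g$ if $wz\in L$, and $\mathrm{id}$ otherwise.

Fix the input. No cell is *bad* at time $0$. A cell is bad at time $t$ if it is faulty, or if at least two of its three parents indexed by $u_t$ were bad at time $t-1$. A cell that is not bad has the correct value. The three parents have disjoint sets of ancestors, so they are bad independently. The supremum $p_t$ of the probabilities of being bad thus satisfies $p_t\le1/100+3p_{t-1}^2$, and hence $p_t\le1/50$ for all $t$. The read-out decodes the cell whose two coordinates are empty. ∎

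In particular, this network is weakly ergodic at $\varepsilon=0$ and at no $\varepsilon\in(0,\varepsilon_0]$. There is no conflict with the stability theorem of [16], because the noise is not small in operator norm. Theorem 7 of [16] infers weak ergodicity of an aggregate from one contracting component, but as printed it needs a further hypothesis: a coin beside a gate that copies itself already violates it.

## References

[1] Barrington, D. A., Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹, *J. Comput. System Sci.* 38, 1989, pp. 150–164.

[2] Crawford, N. and De Roeck, W., Stability of the uniqueness regime for ferromagnetic Glauber dynamics under non-equilibrium perturbations, arXiv:1612.02620.

[3] Cubitt, T. S., Lucia, A., Michalakis, S. and Pérez-García, D., Stability of local quantum dissipative systems, arXiv:1303.4744.

[4] Hoory, S., Linial, N. and Wigderson, A., Expander graphs and their applications, *Bull. Amer. Math. Soc.* 43, 2006, pp. 439–561.

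[5] Kilian, J., Founding cryptography on oblivious transfer, *Proc. STOC*, 1988, pp. 20–31.

[6] Maass, W. and Sontag, E., Analog neural nets with Gaussian or other common noise distributions cannot recognize arbitrary regular languages, *Neural Computation* 11, 1999, pp. 771–782.

[7] Marcovici, I., Sablik, M. and Taati, S., Ergodicity of some classes of cellular automata subject to noise, arXiv:1712.05500.

[8] Marsan, H., Sablik, M. and Törmä, I., A perturbed cellular automaton with two phase transitions for the ergodicity, arXiv:2507.03485.

[9] Maurer, W. D. and Rhodes, J. L., A property of finite simple non-abelian groups, *Proc. Amer. Math. Soc.* 16, 1965, pp. 552–554.

[10] Miles, E. and Viola, E., Shielding circuits with groups, *Proc. STOC*, 2013, pp. 251–260.

[11] Montañà-López, J. A., Roos, B., Stengele, S., Capel, Á. and Trivedi, R., Is rapid mixing stable?, arXiv:2609.36016.

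[12] von Neumann, J., Probabilistic logics and the synthesis of reliable organisms from unreliable components, in *Automata Studies*, Princeton University Press, 1956, pp. 43–98.

[13] Pippenger, N., On networks of noisy gates, *Proc. FOCS*, 1985, pp. 30–38.

[14] Post, E. L., *The Two-Valued Iterative Systems of Mathematical Logic*, Princeton University Press, 1941.

[15] Rabin, M., Probabilistic automata, *Information and Control* 6, 1963, pp. 230–245.

[16] Siegelmann, H. T., Roitershtein, A. and Ben-Hur, A., Noisy neural networks and generalizations, *Advances in Neural Information Processing Systems* 12, 2000.

[17] Undecidability of rapid-mixing and stability in open quantum many-body systems, arXiv:2612.12401.
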